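\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\bR}{\mathbf R}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Edelstein's Affine Isometry:\\ Between a Third and a Half of a Turn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Edelstein's affine isometry of $\ell^2$, the orbit of $0$ returns to $0$
along one subsequence and tends to infinity along another. Bauschke, Gretchko,
Moursi, and Saurette proved two-sided bounds for an explicit subsequence of the
second kind. We give a simpler proof of their theorem, in which one short
induction supplies both bounds. The operators and the indices are the same as
theirs, and the lower bound is slightly better.
\end{abstract}

\section{Introduction.}

Let $X$ be a real Hilbert space, and consider a mapping $T\colon X\to X$ that
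is \emph{nonexpansive}:
\[
\|Tx-Ty\|\leq\|x-y\|\qquad(x,y\in X).
\]
By a 1966 theorem of Browder and Petryshyn \cite{BP}, if $T$ has no fixed
point, then all its orbits are unbounded. Must they tend to infinity in norm?
Roehrig and Sine \cite{RS} showed in 1981 that they must when $X$ has finite
dimension. In $\ell^2$ the answer is no. Edelstein \cite{Edel} had found in
1964 an affine isometry whose orbit of $0$ is unbounded and yet comes back
arbitrarily close to $0$.

In 2020, Bauschke, Gretchko, Moursi, and Saurette \cite{BGMS} sharpened this
example. Their isometry $\bR$, whose definition we recall below, depends on
parameters
\[
\xi_1\geq\xi_2\geq\xi_3\geq\cdots,\qquad\text{with every $\xi_k>0$,}
\]
which we fix throughout; Edelstein's case is $\xi_k\equiv1$. They showed that
$\|\bR^{n!}0\|=O(1/n)$, and they introduced the indices
\begin{equation}
\label{e:s}
s_n:=1+\sum_{m=1}^{n-1}\lceil m/2\rceil\,(m+2)!\qquad(n\geq1),
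\end{equation}
which are far smaller than those of Edelstein's escaping suborbit. Their main
result \cite[Theorem~2]{BGMS} is that, for $n\geq8$,
\begin{equation}
\label{e:target}
3\sum_{k=10}^{n+2}\xi_k^2\leq\|\bR^{s_n}0\|^2
<4\sum_{k=1}^{n+2}\xi_k^2+\frac{\pi^2\xi_{n+3}^2}{(n+3)^2-1},
\end{equation}
together with the growth statements that follow from it. Other accounts of
Edelstein's example are given by de~Cornulier, Tessera, and Valette
\cite[Section~5]{CTV}, by Das, Simmons, and Urba\'nski
\cite[Section~11.1]{DSU}, and by Navas \cite[Section~1]{Navas}. The short
arguments in \cite{CTV,Navas} infer unboundedness from the absence of a fixed
point, so they give neither escaping indices nor a rate of escape. The only
earlier proof of \eqref{e:target} that we know is the one in \cite{BGMS}.

That proof estimates the fractional part of $s_n/k!$ from below, then estimates
it from above by a longer computation, and finally bounds $s_n$ itself. Our aim
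is to replace all three steps by the single statement that
\[
\text{$s_n$ lies between a third and a half of $(n+2)!$ for $n\geq4$.}
\]
This holds because the increments of the two sequences are related in the same
way. It suffices because reducing $s_n$ modulo $k!$ gives another term of the
same sequence.

The remaining ingredients are not new. The complex notation is that of
\cite{CTV,Navas}. The formula for $\|\bR^N0\|^2$, the comparison of its tail
with a geometric series, the inequality $s_n<(n+2)!/2$, and the use of
$\sin^2>3/4$ on $(\pi/3,2\pi/3)$ all appear in \cite{BGMS}. We prove everything
that we use.

Sections~\ref{sec:rot} and~\ref{sec:lift} construct $\bR$, and
Section~\ref{sec:zero} treats the returning suborbit. The new argument is in
Section~\ref{sec:infty}. Section~\ref{sec:epi} compares it with the original.

\section{Affine rotations in $\CC$.}
\label{sec:rot}

For $k\geq1$, put $\theta_k:=2\pi/k!$, and let $R_k$ rotate the plane
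$\CC=\RR^2$ about the point $\xi_k$ through the angle $\theta_k$:
\begin{equation}
\label{e:Rk}
R_kz:=\xi_k+e^{i\theta_k}(z-\xi_k)=e^{i\theta_k}z+R_k0.
\end{equation}
In real coordinates, $R_k0=\xi_k(1-\cos\theta_k,-\sin\theta_k)$, so these are
the rotations of \cite{BGMS}. The $N$th iterate rotates through $N\theta_k$
about the same point. Hence $R_k^N0=\xi_k(1-e^{iN\theta_k})$, and
\begin{equation}
\label{e:chord}
|R_k^N0|^2=4\xi_k^2\sin^2(\pi N/k!).
\end{equation}
This quantity is at most $4\xi_k^2$, and it depends on $N$ only modulo $k!$.

\section{From $\CC$ to $\ell^2$: one tail estimate.}
\label{sec:lift}

Let $N$ and $m$ be positive integers. For $k>m$, we have $\xi_k\leq\xi_{m+1}$
and $k!\geq m!\,(m+1)^{k-m}$. Since $\sin^2t<t^2$ for $t>0$, formula
\eqref{e:chord} gives
\begin{equation}
\label{e:tail}
\sum_{k>m}|R_k^N0|^2
<\Big(\frac{2N}{m!}\Big)^2\sum_{j\geq1}\frac{\pi^2\xi_{m+1}^2}{(m+1)^{2j}}
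=\Big(\frac{2N}{m!}\Big)^2\frac{\pi^2\xi_{m+1}^2}{(m+1)^2-1}.
\end{equation}

By pairing real coordinates, we identify $\ell^2$ with the space of
square-summable complex sequences. Define
\[
\bR(z_1,z_2,\ldots):=(R_1z_1,R_2z_2,\ldots).
\]
The case $N=m=1$ of \eqref{e:tail} shows that $\bR0\in\ell^2$. By \eqref{e:Rk},
$\bR$ is then a linear isometry of $\ell^2$ followed by translation by $\bR0$.
So $\bR$ is an affine isometry of $\ell^2$, and
\begin{equation}
\label{e:norm}
\|\bR^N0\|^2=\sum_{k\geq1}|R_k^N0|^2.
\end{equation}
A fixed point must have $z_k=\xi_k$ for all $k\geq2$, so there is none when
$(\xi_k)_{k\geq1}\notin\ell^2$.

\section{The suborbit that returns to $0$.}
\label{sec:zero}

When $N=n!$, the first $n$ terms of \eqref{e:norm} vanish by \eqref{e:chord}.
The rest are bounded by \eqref{e:tail} with $m=n$. This gives Edelstein's
recurrence, with the rate of \cite[Theorem~1]{BGMS}.

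\begin{theorem}
For every $n\geq1$,
\[
\|\bR^{n!}0\|^2<\frac{4\pi^2\xi_{n+1}^2}{n(n+2)}.
\]
In particular, $\|\bR^{n!}0\|=O(1/n)$ and $\bR^{n!}0\to0$.
\end{theorem}

\section{The suborbit that escapes to $\infty$.}
\label{sec:infty}

By \eqref{e:s}, we have $(s_1,s_2,s_3,s_4)=(1,7,31,271)$.\footnote{The
numerical list in the arXiv version of \cite{BGMS} is shifted by one place and
starts with $7$. We follow the defining formula \eqref{e:s}, as does the proof
given there.} We claim that
\begin{equation}
\label{e:key}
\frac{(n+2)!}{3}<s_n<\frac{(n+2)!}{2}\qquad(n\geq4).
\end{equation}
For $n=4$, this reads $240<271<360$. For every $n\geq4$, we have
\begin{equation}
\label{e:digit}
\frac{n+2}{3}\leq\Big\lceil\frac n2\Big\rceil\leq\frac{n+2}{2},
\end{equation}
because $(n+2)/3\leq n/2$. Multiply \eqref{e:digit} by $(n+2)!$ and add it to
\eqref{e:key}. The result is $(n+3)!/3<s_{n+1}<(n+3)!/2$, so the claim follows
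by induction.

Now fix $n\geq4$. Both bounds for $\|\bR^{s_n}0\|^2$ can be read off from
\eqref{e:key}.

For the lower bound, let $6\leq k\leq n+2$. The summands of \eqref{e:s} with
$m\geq k-2$ are multiples of $k!$, so $s_n\equiv s_{k-2}\pmod{k!}$. By
\eqref{e:key}, the angle $\pi s_{k-2}/k!$ lies strictly between $\pi/3$ and
$\pi/2$. Therefore
\begin{equation}
\label{e:head}
|R_k^{s_n}0|^2=4\xi_k^2\sin^2(\pi s_{k-2}/k!)>3\xi_k^2.
\end{equation}

For the upper bound, take $N=s_n$ and $m=n+2$ in \eqref{e:tail}. Then $2N/m!<1$
by \eqref{e:key}, so
\begin{equation}
\label{e:rest}
\sum_{k>n+2}|R_k^{s_n}0|^2<\frac{\pi^2\xi_{n+3}^2}{(n+3)^2-1},
\end{equation}
while each term with $k\leq n+2$ is at most $4\xi_k^2$.

Inserting these estimates into \eqref{e:norm} proves the two strict
inequalities below. The other two hold because $(\xi_k)_{k\geq1}$ is
nonincreasing, and the growth statements follow on letting $n\to\infty$.

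\begin{theorem}
\label{t:main}
For every $n\geq4$,
\begin{align*}
3(n-3)\xi_{n+2}^2\leq3\sum_{k=6}^{n+2}\xi_k^2<\|\bR^{s_n}0\|^2
&<4\sum_{k=1}^{n+2}\xi_k^2+\frac{\pi^2\xi_{n+3}^2}{(n+3)^2-1}\\
&\leq4(n+2)\xi_1^2+\frac{\pi^2\xi_{n+3}^2}{(n+3)^2-1}.
\end{align*}
In particular, $\|\bR^{s_n}0\|=O(\sqrt n\,)$, and
\[
\lim_{k\to\infty}\xi_k>0
\;\;\Rightarrow\;\;
(\xi_k)_{k\geq1}\notin\ell^2
\;\;\Rightarrow\;\;
\|\bR^{s_n}0\|\to\infty.
\]
\end{theorem}

For $n\geq8$, discarding the terms $k=6,7,8,9$ from the lower bound leaves
$3\sum_{k=10}^{n+2}\xi_k^2$, which is at least $3(n-7)\xi_{n+2}^2$. Thus
Theorem~\ref{t:main} contains \eqref{e:target} and every other assertion of
\cite[Theorem~2]{BGMS}.

\section{Epilogue.}
\label{sec:epi}

The longest step of the original proof is the upper estimate for the fractional
part of $s_n/k!$. There, two terms are split off a sum and the others are
majorized. This leads to a quotient of two cubic polynomials in $k$ and, after
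further estimates, to the bound $\frac12+\frac{13}{24k}$. The congruence
$s_n\equiv s_{k-2}\pmod{k!}$ makes that step unnecessary, since with
\eqref{e:key} it gives the better bound $\frac12$. The two other estimates of
the original proof have merged into the induction for \eqref{e:key}, which is a
weighted form of the identity $(j+1)!=j!+j\cdot j!$ behind the classical
factorial number system.

The shorter route also leads to the exact growth. Keeping only the last summand
of $s_{k-2}$, as in \cite{BGMS}, and using \eqref{e:key}, we get
\[
0<\frac12-\frac{s_{k-2}}{k!}<\frac{3}{2k}\qquad(k\geq6).
\]
So the quantity in \eqref{e:head} falls short of its maximum $4\xi_k^2$ by
\[
4\xi_k^2\sin^2\Big(\frac\pi2-\frac{\pi s_{k-2}}{k!}\Big)
<\frac{9\pi^2\xi_1^2}{k^2}.
\]
These errors are summable. The terms with $k\leq5$ and the tail \eqref{e:rest}
are bounded independently of $n$. Hence
\[
\|\bR^{s_n}0\|^2=4\sum_{k=1}^{n+2}\xi_k^2+O(1),
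\]
and for Edelstein's own isometry, $\|\bR^{s_n}0\|\sim2\sqrt n$.

\end{document}
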